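\documentclass[11pt,letterpaper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools,bbm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}{Question}
\newtheorem{open}{Open Problem}

\DeclareMathOperator{\D}{D}
\DeclareMathOperator{\proj}{proj}
\newcommand{\kl}{{\scriptscriptstyle\mathrm{KL}}}
\newcommand{\1}{\mathbbm{1}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Dvoretzky--Kiefer--Wolfowitz for $f$-Divergence}
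\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how far the Glivenko--Cantelli theorem of Wang and Lim can be strengthened to an exponential inequality. We consider the worst-case probability that the $f$-divergence of the empirical measure from the true one exceeds $\eps$, over their pre-Glivenko--Cantelli classes of \textsc{vc}-dimension $d$. For the Hellinger distance and the R\'enyi divergences of order in $(0,1)$, we find the best constant in front of the exponential for every $d$ and every sample size $n$. For Hellinger and fixed $d$ it grows like $n^{\sqrt2\,d-1}$, so it is unbounded even for rays. We find the exact power of $n$ for smooth $f$ satisfying a concavity condition, which covers the Jensen--Shannon divergence. For the Kullback--Leibler divergence no power of $n$ suffices: for fixed $\eps$ the probability is $\exp(-n\eps+(2+o(1))\sqrt{dn\eps})$ as $n/d\to\infty$.
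\end{abstract}

\maketitle

\section{Introduction}

The Dvoretzky--Kiefer--Wolfowitz inequality \cite{DKW} is the finite-sample form of the Glivenko--Cantelli theorem. It turns a limit theorem into confidence bands and tests valid for every distribution and every sample size. Its best constant was found by Massart \cite{Massart}, and a remaining restriction on $\eps$ in the one-sided form was removed by Reeve \cite{Reeve}. Write $\cR$ for the class of open and closed left rays, together with $\varnothing$ and $\mathbb{R}$. Write $\nu_n$ for the empirical measure of $n$ independent samples from a Borel probability measure $\nu$ on $\mathbb{R}$.

\begin{theorem}[Dvoretzky--Kiefer--Wolfowitz--Massart]\label{thm:DKW}
For every $\nu$, $n$, and $\eps>0$,
\[
P\Bigl(\sup_{A\in\cR}\bigl(\nu_n(A)-\nu(A)\bigr)>\eps\Bigr)\le e^{-2n\eps^2}.
\]
\end{theorem}

Wang and Lim \cite{WL} recently placed this supremum in a family indexed by convex functions. For a class $\cC$ of Borel sets, let $G(\cC)$ consist of those $g\in L^2(\nu)$ with $\{g>c\}\in\cC$, up to $\nu$-null sets, for all real $c$. Their \emph{$f$-divergence over $\cC$} is
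\[
\D_f^{\cC}(\mu\Vert\nu)=\int f\Bigl(\proj_{G(\cC)}\frac{\d\mu}{\d\nu}\Bigr)\,\d\nu,
\]
where $\proj$ is the metric projection in $L^2(\nu)$. They call $\cC$ a \emph{pre-Glivenko--Cantelli class} if $G(\cC)$ is a closed convex cone for every $\nu$ and the choice $f(t)=\lvert t-1\rvert/2$ returns $\sup_{A\in\cC}(\mu(A)-\nu(A))$. The rays form such a class, of \textsc{vc}-dimension one. The main results of \cite{WL} concern the almost sure convergence of $\D_f^{\cC}(\nu_n\Vert\nu)$ to zero, first for rays and then for pre-Glivenko--Cantelli classes of finite \textsc{vc}-dimension. They come with no finite-sample bound. The best such bound is the following quantity.

\begin{definition}[Worst-case tail]
Let $f:[0,\infty)\to\mathbb{R}$ be continuous and convex with $f(1)=0$. Set
\[
\Pi_f(n,d,\eps)\coloneqq\sup_{\cC,\,\nu}P\bigl(\D_f^{\cC}(\nu_n\Vert\nu)>\eps\bigr),
\]
where $\cC$ ranges over the pre-Glivenko--Cantelli classes of \textsc{vc}-dimension at most $d$, with $d\ge1$, and $\nu$ over the discrete probability measures.
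\end{definition}

We take $\nu$ discrete because this is exactly when $\d\nu_n/\d\nu$ exists almost surely. Sanov's theorem suggests that $\Pi_f$ decays with the exponent
\[
I_f(\eps)\coloneqq\inf\{\D_{\kl}(\mu\Vert\nu):\mu\ll\nu,\ \D_f(\mu\Vert\nu)>\eps\},
\]
where both divergences are the standard ones. For total variation over rays, \cite[Theorem~1]{Reeve} improves the bound in Theorem~\ref{thm:DKW} to $e^{-nI_f(\eps)}$, still with prefactor one. Two examples indicate what else may happen.

\begin{example}[Method of types]\label{ex:types}
The algebra generated by a partition of $\mathbb{R}$ into $d$ nonempty Borel sets is a pre-Glivenko--Cantelli class of \textsc{vc}-dimension $d$. For this class the tail is at most $\binom{n+d-1}{n}e^{-nI_f(\eps)}$, whatever $f$ is \cite{Csiszar}.
\end{example}

\begin{example}[Fast growth]\label{ex:fast}
Suppose $f(t)/(t\log t)\to\infty$, as for the $\chi^2$-divergence. Fix $\eta>0$ and let $\nu$ have mass $s=e^{-\eta n}/n$ at $0$ and the rest at $1$. With probability $(1+o(1))e^{-\eta n}$, exactly one sample equals $0$. In that case $\d\nu_n/\d\nu$ is nonincreasing and $\D_f^{\cR}(\nu_n\Vert\nu)=sf(e^{\eta n})+o(1)\to\infty$. So $\Pi_f(n,1,\eps)$ does not decay exponentially.
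\end{example}

\begin{question}\label{ques}
Suppose $0<I_f(\eps)<\infty$. Is the prefactor $e^{nI_f(\eps)}\Pi_f(n,d,\eps)$ (a) bounded when $d=1$, as for total variation; or at least (b) polynomial in $n$, as in Example~\ref{ex:types}?
\end{question}

Both answers are no, already for rays and finitely supported $\nu$, and we will find out by how much. In Section~\ref{sec:hel} we show that for the squared Hellinger distance, $f(t)=(\sqrt t-1)^2$, and $0<\eps<2$,
\begin{equation}\label{eq:hel}
\Pi_f(n,d,\eps)\le K_{n,d}\Bigl(1-\frac\eps2\Bigr)^{2n},\qquad
K_{n,d}=\frac{n!\,n^n}{(2n)!}\,[z^n]\exp\Bigl(d\sum_{j\ge1}\frac{(2j)!}{j!\,j^{j+1}}z^j\Bigr).
\end{equation}
For every $n$ and $d$, this is the smallest constant that works for all $\eps$. It is at most $\binom{n+\sqrt2\,d-1}{n}$, the number of types on an alphabet of ``size'' $\sqrt2\,d$, and it has order $n^{\sqrt2\,d-1}$ for fixed $d$. We obtain the best constant for every R\'enyi order $\alpha\in(0,1)$ in the same way, with $1/\sqrt{1-\alpha}$ in the role of $\sqrt2$.

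Section~\ref{sec:concave} explains the irrational exponent. Normalize $f$ so that $f(0)=0$, and call $\psi(u)\coloneqq e^{-u}f(e^u)$ its \emph{profile}. If $\psi$ is concave, and is $C^3$ with $\psi''<0$ near a point $r>0$, then for fixed $d$ and $r$,
\[
\Pi_f\bigl(n,d,\psi(r)\bigr)\asymp n^{d\theta-1}e^{-nr},\qquad \theta=\sqrt{\psi'(r)/\lvert\psi''(r)\rvert}.
\]
The Kullback--Leibler divergence has the linear profile $\psi(u)=u$, for which this exponent is infinite. We show in Section~\ref{sec:kl} that for fixed $\eps>0$,
\begin{equation}\label{eq:klintro}
\Pi_{\kl}(n,d,\eps)=\exp\bigl(-n\eps+(2+o(1))\sqrt{dn\eps}\bigr)\quad\text{as }n/d\to\infty,
\end{equation}
uniformly in $d$. The upper bound in \eqref{eq:klintro} holds for every $f$ in Question~\ref{ques} with $I_f(\eps)$ in place of $\eps$, so Kullback--Leibler is the worst case.

The existing exponential inequalities do not answer Question~\ref{ques}. Talagrand's bounds for \textsc{vc}-classes \cite{Talagrand} have polynomial prefactors but concern the supremum distance. The refinements of the method of types in \cite{Agrawal,GR,Mardia} depend on the size of the alphabet, which is unbounded here even when $d=1$.

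The closest work is on Grenander's estimator. For rays, our problem reduces to one about $\int_0^1f(\hat\rho)$, where $\hat\rho$ is the Grenander estimator of a uniform sample. Groeneboom and Pyke \cite{GP} represented the law of $\hat\rho$ by Poisson and gamma variables. They, and later Groeneboom \cite{Groeneboom}, used this to prove central limit theorems for such integrals, including the entropy. Those results describe values of order $(\log n)/n$ and not the tails. Our Proposition~\ref{prop:cycle} is a version of their representation for $d$ intervals, and goes back to Spitzer \cite{Spitzer}. Our contribution is Theorems~\ref{thm:renyi}, \ref{thm:concave}, and \ref{thm:kl}, which to our knowledge are new even for $d=1$.

\section{Notations and terminologies}

\subsection{Functions}
Adding a multiple of $t-1$ to $f$ does not change $\D_f^{\cC}$, by Lemma~\ref{lem:level} below. So we assume $f(0)=f(1)=0$. The profile $\psi$ is then nondecreasing. We write $x_n\asymp y_n$ if $x_n/y_n$ stays between two positive constants for large $n$. The constants $c,C>0$ do not depend on $n$ or $j$ and may change from line to line. We write $[z^n]$ for the coefficient of $z^n$, and for $x>0$,
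\[
a(x)\coloneqq\frac{x^xe^{-x}}{\Gamma(x+1)}.
\]

\begin{lemma}\label{lem:a}
The function $a$ is decreasing. The function $\sqrt{2\pi x}\,a(x)$ increases to $1$ and is $1+O(1/x)$. Moreover $1/a(x)\le1+\sqrt{2\pi x}$.
\end{lemma}

\begin{proof}
We have $(\log a)'(x)=\log x-(\log\Gamma)'(x+1)<0$ by strict convexity of $\log\Gamma$. The second assertion follows from Binet's form of Stirling's formula.

For the third, let $\omega(v)=e^v-1-v$, so that $1/a(x)=x\int_{\mathbb{R}}e^{-x\omega(v)}\,\d v$. The inequalities $e^s\ge1+s+s^2/2$ and $e^{-s-s^2/2}\ge1-s$ at $s=\sqrt{2y}$ show that $\{\omega\le y\}\subseteq[-y-\sqrt{2y},\sqrt{2y}]$. Hence
\[
\frac1{a(x)}\le x\int_0^\infty\bigl(y+2\sqrt{2y}\bigr)xe^{-xy}\,\d y=1+\sqrt{2\pi x}.\qedhere
\]
\end{proof}

The series $B(z)\coloneqq\sum_{j\ge1}a(j)z^j/j$ is Cayley's tree function evaluated at $z/e$ \cite{FS}. It solves $B=ze^{B-1}$, and this equation and Lagrange inversion give
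\begin{equation}\label{eq:tree}
B(1)=1,\qquad [z^n]B(z)^\ell=\frac{\ell}{n}\,a(n)\prod_{i=0}^{\ell-1}\Bigl(1-\frac in\Bigr),\quad 1\le\ell\le n.
\end{equation}

\subsection{Permutations}
Let $\fS_{n,d}$ be the set of permutations of $\{1,\dots,n\}$ in which each cycle is given one of $d$ colors. We write $j_1,\dots,j_m$ for the cycle lengths and $k_1,\dots,k_m$ for the colors, the first cycle being the one that contains $1$. For positive weights $w=(w_j)_{j\ge1}$, put
\[
W(z)=\sum_{j\ge1}\frac{w_j}{j}z^j,\qquad h_n(w)\coloneqq[z^n]e^{W(z)}.
\]
The exponential formula \cite{FS} states that
\begin{equation}\label{eq:exp}
\frac1{n!}\sum_{\fS_{n,d}}\prod_iw_{j_i}=h_n(dw).
\end{equation}
If we require color $k$ to occupy $n_k$ points for each $k$, the right side becomes $\prod_kh_{n_k}(w)$. If we also require $\ell$ cycles of each color, it becomes $\prod_k[z^{n_k}]W(z)^\ell/\ell!$. Let $Q_w$ be the probability measure on $\fS_{n,d}$ proportional to $\prod_iw_{j_i}$. The next lemma is standard for such weights; see, for example, \cite{BUV}.

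\begin{lemma}\label{lem:weights}
Fix $d$ and suppose $w_j=\theta+O(j^{-1/2})$ with $\theta\ge1$. Then
\[
h_n(dw)\sim\frac{\Lambda(w)^d}{\Gamma(d\theta)}\,n^{d\theta-1},\qquad
\Lambda(w)\coloneqq\exp\sum_{j\ge1}\frac{w_j-\theta}{j}.
\]
Moreover $Q_w(j_1=j)\le C/n$, and the expected number of cycles of length $j$ is at most $C/j$.
\end{lemma}

\begin{proof}
Write $h_n=h_n(dw)$. As $z\uparrow1$, we have $\sum_nh_nz^n\sim\Lambda(w)^d(1-z)^{-d\theta}$. By Karamata's Tauberian theorem, $H_n\coloneqq h_0+\dots+h_{n-1}\sim\Lambda(w)^dn^{d\theta}/\Gamma(d\theta+1)$. In particular $h_{n-j}=o(H_n)$ for each fixed $j$. Differentiating $e^{dW}$ gives $nh_n=\sum_{j=1}^ndw_jh_{n-j}\sim d\theta H_n$, which is the first claim.

Since $d\theta\ge1$, it follows that $h_{n-j}\le Ch_n$. So $Q_w(j_1=j)=dw_jh_{n-j}/(nh_n)\le C/n$. By symmetry, the expected number of cycles of length $j$ is $n/j$ times this probability.
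\end{proof}

Permutations enter through the following extension of a result of Spitzer \cite{Spitzer}. It is contained in \cite[Theorem~1]{AP}, applied to the negated walk.

\begin{lemma}[Faces and cycles]\label{lem:spitzer}
Let $x_1,\dots,x_n$ be exchangeable random variables such that, almost surely, no two distinct nonempty subfamilies have the same mean. For each linear piece of the greatest convex minorant of the points $(l,x_1+\dots+x_l)$, $0\le l\le n$, record its number of steps and its increment. The resulting unordered family has the same law as the family of pairs $(\lvert c\rvert,\sum_{l\in c}x_l)$, where $c$ runs over the cycles of an independent uniform permutation.
\end{lemma}

\section{Reduction to rays}\label{sec:red}

In this section we show that the worst pre-Glivenko--Cantelli class of \textsc{vc}-dimension $d$ consists of $d$ disjoint copies of the rays. We first describe $\D_f^{\cC}$ without the projection. For a probability density $\rho$ with respect to a probability measure $\nu$, Taylor's formula at $1$ and Tonelli's theorem give the well-known representation (cf.\ \cite{LV})
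\begin{equation}\label{eq:taylor}
\int f(\rho)\,\d\nu=\int_{(0,\infty)}\Bigl[\int(\rho-\gamma)_+\,\d\nu-(1-\gamma)_+\Bigr]f''(\d\gamma).
\end{equation}
Here $f''$ is a nonnegative measure and the bracket is nonnegative. The inner integral is identified by a classical argument from isotonic regression \cite{Brunk}.

\begin{lemma}\label{lem:level}
Suppose $G(\cC)$ is a nonempty closed convex cone and $g=\d\mu/\d\nu\in L^2(\nu)$. Then $\rho=\proj_{G(\cC)}g$ is a probability density, and for every $\gamma>0$,
\begin{equation}\label{eq:level}
\int(\rho-\gamma)_+\,\d\nu=\sup_{A\in\cC}\bigl(\mu(A)-\gamma\nu(A)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $\zeta$ be bounded and Lipschitz. For small $\lvert s\rvert$, the map $x\mapsto x+s\zeta(x)$ is an increasing homeomorphism of $\mathbb{R}$, so $\rho+s\zeta(\rho)\in G(\cC)$. Minimality gives $\int(g-\rho)\zeta(\rho)\,\d\nu=0$. Thus $\rho=\E_\nu[g\mid\rho]$. So $\rho$ is a probability density, and $A=\{\rho>\gamma\}$ gives the inequality $\le$ in \eqref{eq:level}.

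Since $0\in G(\cC)$, both $\varnothing$ and $\mathbb{R}$ lie in $\cC$ up to null sets. So $\1_A\in G(\cC)$ for $A\in\cC$, and $\rho+s\1_A\in G(\cC)$ for $s\ge0$. Minimality now gives $\mu(A)\le\int_A\rho\,\d\nu$, which implies the reverse inequality.
\end{proof}

Split $\mathbb{R}$ into $d$ nondegenerate intervals. Let $\cR_d$ be the class of sets that agree with some ray on each of them, so that $\cR_1=\cR$. This class has \textsc{vc}-dimension $d$ and is closed under countable unions and intersections. By \cite[Lemma~6.2]{WL}, this closure property makes $G(\cR_d)$ a closed convex cone. By \eqref{eq:level} with $\gamma=1$, the class is therefore pre-Glivenko--Cantelli. It has the following continuous counterpart.

\begin{definition}[Uniform model]
Let $p=(p_1,\dots,p_d)$ be a probability vector, and let $\lambda$ be Lebesgue measure on the disjoint union of the intervals $(0,p_k]$. Under $P_p$, draw $n$ independent points from $\lambda$. Let $nF_k(x)$ be the number of points in the part $(0,x]$ of the $k$th interval. On that interval, let $\hat\rho$ be the left derivative of the least concave majorant of $F_k$ on $[0,p_k]$. Set $\Delta_f\coloneqq\int f(\hat\rho)\,\d\lambda$.
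\end{definition}

A \emph{face} is a maximal subinterval on which $\hat\rho$ is a positive constant. Its color is the index $k$ of the interval containing it. On a face of length $s$ containing $j$ points, $\hat\rho$ equals $j/(ns)\eqqcolon e^u$. So $\hat\rho$ is a probability density, and indexing the faces by $i$,
\begin{equation}\label{eq:model}
\Delta_f=\frac1n\sum_ij_i\psi(u_i),\qquad
\int(\hat\rho-\gamma)_+\,\d\lambda=\sum_{k=1}^d\max_{0\le x\le p_k}\bigl(F_k(x)-\gamma x\bigr).
\end{equation}

\begin{proposition}[Extremal class]\label{prop:red}
We have $\Pi_f(n,d,\eps)=\sup_pP_p(\Delta_f>\eps)$. The supremum defining $\Pi_f$ is unchanged if it is restricted to $\cC=\cR_d$ and finitely supported $\nu$.
\end{proposition}

\begin{proof}
Fix $\cC$ and a discrete $\nu$ with set of atoms $T$, and let $\mathcal{L}=\{A\cap T:A\in\cC\}$. The level sets of $\1_A+\1_{A'}\in G(\cC)$ show that $\mathcal{L}$ is closed under finite unions and intersections. Write $x\preceq y$ if every member of $\mathcal{L}$ containing $y$ contains $x$.

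A finite set of pairwise incomparable points is shattered: intersections isolate each point from the others, and unions then give every subset. So such a set has at most $d$ points. Order each equivalence class of $\preceq$ linearly. This gives a partial order $\le$ on $T$ of width at most $d$, in which every member of $\mathcal{L}$ is a lower set. By Dilworth's theorem \cite{Dilworth}, which holds for infinite orders of finite width, $T$ is a disjoint union of chains $T_1,\dots,T_d$, some possibly empty.

Put $p_k=\nu(T_k)$ and assign to $x\in T_k$ the subinterval
\[
J_x=\bigl(\nu\{y\in T_k:y<x\},\ \nu\{y\in T_k:y\le x\}\bigr]
\]
of the $k$th interval. The $J_x$ are disjoint and have total length one. Sending $J_x$ to $x$ thus turns a sample from $\lambda$ into a sample from $\nu$. Almost surely, for all $A\in\cC$ and $\gamma>0$,
\[
\nu_n(A)-\gamma\nu(A)=\sum_k\bigl(F_k(x_k)-\gamma x_k\bigr),\qquad x_k=\nu(A\cap T_k).
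\]
By \eqref{eq:taylor}, \eqref{eq:level}, and \eqref{eq:model}, we get $\D_f^{\cC}(\nu_n\Vert\nu)\le\Delta_f$.

Conversely, fix $p$ and cut each $(0,p_k]$ into $2^M$ equal pieces. Collapse these to atoms, placed in the same order in the $k$th interval defining $\cR_d$. For the resulting finitely supported $\nu$, the right side of \eqref{eq:level} with $\mu=\nu_n$ and $\cC=\cR_d$ is the sum of maxima in \eqref{eq:model}, with $x$ restricted to multiples of $2^{-M}p_k$. This increases with $M$, and rounding $x$ up shows that the restriction costs at most $\gamma2^{-M}$. By monotone convergence in \eqref{eq:taylor}, $\D_f^{\cR_d}(\nu_n\Vert\nu)\uparrow\Delta_f$. So the probabilities of exceeding $\eps$ converge as well.
\end{proof}

\section{The law of the faces}

For an element of $\fS_{n,d}$ with $m$ cycles, define
\[
S_p\coloneqq\Bigl\{u\in\mathbb{R}^m:\sum_{i:\,k_i=k}j_ie^{-u_i}\le np_k\text{ for }k=1,\dots,d\Bigr\}.
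\]
This says that the faces of each color fit inside their interval. It is the only place where $p$ enters the next formula, which will let us bound all $p$ at once.

\begin{proposition}[Cycle formula]\label{prop:cycle}
Let $H\ge0$ be a measurable function of the unordered family of triples $(k_i,j_i,u_i)$. Its expectation at the faces of the uniform model is
\begin{equation}\label{eq:cycle}
\E_pH=\frac1{a(n)\,n!}\sum_{\fS_{n,d}}\int_{S_p}H\prod_ij_i\,a(j_i)\,e^{-j_iu_i}\,\d u_i.
\end{equation}
\end{proposition}

\begin{proof}
Consider the event that the $k$th interval receives $n_k$ points for each $k$. Let $x_{k,1},\dots,x_{k,n_k}$ be the successive spacings in that interval, starting from $0$. On this event the spacings have joint density $n!$ on the set where $\sum_lx_{k,l}\le p_k$ for all $k$. Conditionally on it, they are exchangeable within each interval and independent across intervals. Interchanging the axes identifies the faces of color $k$ with the linear pieces of the convex minorant of the partial sums of $(x_{k,l})_l$.

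Apply Lemma~\ref{lem:spitzer} in each interval. Each $d$-tuple of permutations then has weight $n!/\prod_kn_k!$, which is also the number of ways to split $\{1,\dots,n\}$ into color classes of sizes $n_k$. Summation sends Lebesgue measure on $(0,\infty)^j$ to $s^{j-1}\,\d s/(j-1)!$. Therefore
\[
\E_pH=\sum_{\fS_{n,d}}\int H\prod_i\frac{s_i^{j_i-1}}{(j_i-1)!}\,\d s_i,
\]
integrated over the positive $s_i$ with $\sum_{i:\,k_i=k}s_i\le p_k$ for all $k$. The substitution $s=je^{-u}/n$ turns each factor into $(e/n)^jj\,a(j)e^{-ju}\,\d u$, and $(e/n)^n=1/(a(n)\,n!)$.
\end{proof}

One integral will serve for both the R\'enyi and the Kullback--Leibler divergences.

\begin{lemma}\label{lem:dir}
Let $j_1,\dots,j_m$ be positive integers with sum $n$, let $q>0$, and let $x\in\mathbb{R}$. Then
\[
\int_{\{\sum_ij_ie^{-u_i}<ne^{-x}\}}\prod_ij_ie^{-qj_iu_i}\,\d u_i=e^{-qnx}\,a(qn)\prod_i\frac1{q\,a(qj_i)}.
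\]
\end{lemma}

\begin{proof}
Put $y_i=j_ie^{-u_i}$. By Dirichlet's integral, the left side is
\[
\int_{\{\sum_iy_i<ne^{-x}\}}\prod_ij_i^{1-qj_i}y_i^{qj_i-1}\,\d y_i=\frac{(ne^{-x})^{qn}}{\Gamma(qn+1)}\prod_i\frac{\Gamma(qj_i+1)}{q\,j_i^{qj_i}}.
\]
Now use $\Gamma(qj+1)/j^{qj}=(q/e)^{qj}/a(qj)$ for $j=j_i$ and for $j=n$.
\end{proof}

\section{Best constant for Hellinger and R\'enyi divergences}\label{sec:hel}

Fix $\alpha\in(0,1)$ and put $q=1/(1-\alpha)$. The function $f_\alpha(t)=t-t^\alpha$ has profile $1-e^{-u/q}$. The R\'enyi divergence of order $\alpha$ over $\cC$ is $-q\log(1-\D_{f_\alpha}^{\cC})$. So the worst-case probability that it exceeds $r$ is
\[
\Pi^{(\alpha)}(n,d,r)\coloneqq\Pi_{f_\alpha}\bigl(n,d,1-e^{-r/q}\bigr).
\]

\begin{theorem}[Best constant]\label{thm:renyi}
Let $0<\alpha<1$. Set $v_j=a(j)/a(qj)$ and $K_{n,d}=h_n(dv)/v_n$.
\begin{enumerate}[\upshape (a)]
\item For all $n,d\ge1$ and $r>0$,
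\[
\Pi^{(\alpha)}(n,d,r)\le K_{n,d}\,e^{-nr}\le\binom{n+d\sqrt q-1}{n}e^{-nr}.
\]
\item The first inequality is an equality whenever $r\ge\log d+(q-1)\log n$.
\item For fixed $d$ and fixed $r>\log d$, as $n\to\infty$,
\[
e^{nr}\,\Pi^{(\alpha)}(n,d,r)\sim K_{n,d}\sim\frac{\Lambda(v)^d}{\sqrt q\,\Gamma(d\sqrt q)}\,n^{d\sqrt q-1}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:model}, the event to be estimated is
\[
E=\Bigl\{\sum_iy_i<ne^{-r/q}\Bigr\},\qquad y_i=j_ie^{-u_i/q}.
\]
Take $H=\1_E$ in \eqref{eq:cycle} and drop the restriction to $S_p$. Apply Lemma~\ref{lem:dir} in the variables $u_i/q$, with $x=r/q$, and then \eqref{eq:exp}. This gives
\begin{equation}\label{eq:free}
P_p(E)\le e^{-nr}\,\frac{a(qn)}{a(n)\,n!}\sum_{\fS_{n,d}}\prod_i\frac{a(j_i)}{a(qj_i)}=K_{n,d}\,e^{-nr}.
\end{equation}
By Lemma~\ref{lem:a}, $1\le v_j\le\sqrt q$. So $K_{n,d}\le[z^n](1-z)^{-d\sqrt q}$, and Proposition~\ref{prop:red} yields (a).

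For the rest of the proof take $p=(1/d,\dots,1/d)$. On $E$ we have
\[
\sum_ij_ie^{-u_i}=\sum_ij_i^{1-q}y_i^q\le\Bigl(\sum_iy_i\Bigr)^q<n^qe^{-r}.
\]
Under the hypothesis of (b), this is at most $n/d$. So $E\subseteq S_p$, and \eqref{eq:free} is an equality.

The second equivalence in (c) is Lemma~\ref{lem:weights}, as $v_j=\sqrt q+O(1/j)$. For the first, normalize the measure on $E$ whose total mass was computed in \eqref{eq:free}. We must show that $S_p$ then has probability tending to one. The permutation has law $Q_v$. Given it, the $y_i$ have the scaled Dirichlet law of $ne^{-r/q}\xi_i/\xi$. Here $\xi_0,\xi_1,\dots,\xi_m$ are independent gamma variables of shapes $1,qj_1,\dots,qj_m$, and $\xi$ is their sum. Hence
\[
\frac1n\sum_ij_ie^{-u_i}=e^{-r}\Bigl(\frac{qn}{\xi}\Bigr)^q\,\frac1n\sum_ij_i\Bigl(\frac{\xi_i}{qj_i}\Bigr)^q.
\]
We have $\xi/(qn)\to1$ in probability. The conditional mean of $\lvert(\xi_i/(qj_i))^q-1\rvert$ is at most $Cj_i^{-1/2}$, and $\E\sum_i\sqrt{j_i}\le C\sqrt n$ by Lemma~\ref{lem:weights}. So the displayed quantity tends in probability to $e^{-r}<1/d$, which proves (c).
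\end{proof}

For $\alpha=1/2$, we have $v_j=(e/4)^j(2j)!/(j!\,j^j)$, and the geometric factor cancels in $K_{n,d}$. Since $(\sqrt t-1)^2=2f_{1/2}(t)-(t-1)$, we obtain \eqref{eq:hel}. For instance $K_{1,d}=d$ and $K_{2,1}=7/6$. For rays, (c) says that the bound is asymptotically an equality at every fixed $r>0$.

\section{Exact power for $f$-divergences with concave profile}\label{sec:concave}

If $\psi$ is concave, Jensen's inequality gives $\D_f(\mu\Vert\nu)\le\psi(\D_{\kl}(\mu\Vert\nu))$, with equality when $\mu$ is $\nu$ conditioned on an event. So $I_f(\psi(r))=r$ whenever $r>0$ and $\psi'(r)>0$. To find the prefactor we tilt the cycle formula, in the manner of Bahadur and Rao \cite{BR}. The tilt gives each long cycle a weight close to $\theta$, and Lemma~\ref{lem:weights} turns this weight into an exponent.

\begin{theorem}[Exact power]\label{thm:concave}
Suppose the profile $\psi$ is concave on $\mathbb{R}$ and $C^3$ near a point $r>0$, with $\psi''(r)<0$. Let $\theta=\sqrt{\psi'(r)/\lvert\psi''(r)\rvert}$. Then, for fixed $f$, $r$, and $d$,
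\[
\Pi_f\bigl(n,d,\psi(r)\bigr)\asymp n^{d\theta-1}e^{-nr}.
\]
We always have $\theta\ge1$, and $\theta>1$ if $f''(e^r)>0$.
\end{theorem}

\begin{proof}
The identity $\psi'(r)+\psi''(r)=e^rf''(e^r)\ge0$ gives $\psi'(r)>0$ and the last assertion. The estimate is proved in three steps: a change of measure, the upper bound, and the lower bound.

\textsc{Step (i):} Put
\[
\tau(u)=\frac{\psi(u)-\psi(r)}{\psi'(r)},\qquad \varphi(u)=u-r-\tau(u),\qquad Z=\sum_ij_i\tau(u_i).
\]
Then $\Delta_f>\psi(r)$ if and only if $Z>0$, and
\begin{equation}\label{eq:split}
\sum_ij_iu_i=nr+Z+\sum_ij_i\varphi(u_i).
\end{equation}
The function $\varphi$ is convex, with $\varphi(r)=\varphi'(r)=0$ and $\varphi''(r)=\theta^{-2}$. In particular
\begin{equation}\label{eq:growth}
\varphi(u)\ge c\min\{\lvert u-r\rvert,\lvert u-r\rvert^2\}.
\end{equation}
Laplace's method and Lemma~\ref{lem:a} give
\[
w_j\coloneqq j\,a(j)\int_{\mathbb{R}}e^{-j\varphi(u)}\,\d u=\theta+O(j^{-1/2}).
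\]
Let $U_j$ have density proportional to $e^{-j\varphi}$. This density lies between two constant multiples of $\sqrt j\,e^{-j\varphi}$. From \eqref{eq:growth} and $j\varphi e^{-j\varphi}\le e^{-j\varphi/2}$, we get
\begin{equation}\label{eq:moments}
\E\lvert U_j-r\rvert\le Cj^{-1/2},\qquad \E\varphi(U_j)\le C/j,\qquad \E\lvert\tau(U_j)\rvert\le Cj^{-1/2}.
\end{equation}
Under a new probability measure $Q$, choose a colored permutation from $Q_w$, and then choose the $u_i$ independently with the laws of $U_{j_i}$. By \eqref{eq:cycle} and \eqref{eq:split},
\[
P_p\bigl(\Delta_f>\psi(r)\bigr)=e^{-nr}\,\frac{h_n(dw)}{a(n)}\,\E_Q\bigl[e^{-Z}\1_{\{Z>0\}}\1_{S_p}\bigr].
\]
By Lemmas~\ref{lem:a} and \ref{lem:weights}, $h_n(dw)/a(n)\asymp n^{d\theta-1/2}$. It remains to show that the expectation is at most $Cn^{-1/2}$ for all $p$, and at least $cn^{-1/2}$ for one $p$.

\textsc{Step (ii):} Fix an interval around $r$ on which $1/2\le\tau'\le2$. By \eqref{eq:moments}, $U_j$ falls outside it with probability at most $Cj^{-1/2}$. Inside it, the condition $x<j\tau(u)\le x+1$ defines a set of length at most $2/j$, and the density of $U_j$ is at most $C\sqrt j$. So $j\tau(U_j)$ lies in any given unit interval with probability at most $Cj^{-1/2}$. Conditioning on everything except $u_1$ and using Lemma~\ref{lem:weights},
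\[
\sup_xQ(x<Z\le x+1)\le C\,\E_Qj_1^{-1/2}\le Cn^{-1/2}.
\]
Multiplying by $e^{-x}$ and summing over $x=0,1,2,\dots$ gives the upper bound.

\textsc{Step (iii):} Take $p=(1/d,\dots,1/d)$, and let $N_k$ be the number of points of color $k$. For large $n$, there are at least $cn^{d-1}$ integer vectors $(n_k)$ with sum $n$ and $n/(2d)\le n_k\le e^{r/4}n/d$. By Lemma~\ref{lem:weights}, each has probability $\prod_kh_{n_k}(w)/h_n(dw)\ge cn^{1-d}$. So there is $c_0>0$ such that, for large $n$,
\[
Q\bigl(\max_kN_k\le e^{r/4}n/d\bigr)\ge c_0.
\]
Define
\[
Y=\sum_{i\ge2}j_i\lvert\tau(u_i)\rvert,\qquad V=\sum_{i\ge2}j_ie^{-u_i}\1_{\{u_i<r/2\}}.
\]
By Lemma~\ref{lem:weights} and \eqref{eq:moments}, $\E_QY\le C\sqrt n$. Also
\[
\E_Q\min\{1,V/n\}\le\sum_{j\ge1}\frac Cj\,\E\bigl[\min\{1,je^{-U_j}/n\}\1_{\{U_j<r/2\}}\bigr]\to0
\]
by dominated convergence, since $P(U_j<r/2)\le Cj^{-1/2}$. Finally $Q(j_1<\eta n)\le C\eta$. We may therefore fix a small $\eta$ and a large $M$ so that the event
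\[
\mathcal{G}=\bigl\{\max_kN_k\le e^{r/4}n/d,\quad j_1\ge\eta n,\quad Y\le M\sqrt n,\quad V\le(1-e^{-r/4})n/d\bigr\}
\]
has probability at least $c_0/2$ for large $n$.

The event $\mathcal{G}$ does not involve $u_1$. Condition on all the other variables, and suppose that $\mathcal{G}$ holds. Then $Z=j_1\tau(u_1)+Z'$ with $Z'$ fixed and $\lvert Z'\rvert\le M\sqrt n$. Since $\tau(r)=0$ and $\tau'(r)=1$, for large $n$ we have $0<Z\le1$ on an interval of values of $u_1$ that has length at least $1/(2n)$ and lies within $Cn^{-1/2}$ of $r$. On this interval $j_1\varphi(u_1)\le C$, so the density of $u_1$ is at least $c\sqrt n$. Thus the interval has conditional probability at least $cn^{-1/2}$.

On it we also have $u_1\ge r/2$. So for every color $k$,
\[
\sum_{i:\,k_i=k}j_ie^{-u_i}\le e^{-r/2}N_k+V\le n/d,
\]
which means $u\in S_p$. The lower bound follows.
\end{proof}

\begin{example}[R\'enyi and Jensen--Shannon]
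For $f_\alpha$ we have $\theta=\sqrt q$ at every $r$. So the order of magnitude in Theorem~\ref{thm:renyi}(c) persists for $0<r\le\log d$.

The Jensen--Shannon divergence is generated by $f(t)=t\log\frac{4t}{1+t}-\log(1+t)$. With $t=e^u$, we have $\psi'(u)=\log(1+t)/t$ and $\psi''(u)=1/(1+t)-\log(1+t)/t<0$. So Theorem~\ref{thm:concave} applies at every $r>0$, with
\[
\theta=\Bigl(1-\frac{e^r}{(1+e^r)\log(1+e^r)}\Bigr)^{-1/2}>1.
\]
Here the power of $n$ varies with the size of the deviation.
\end{example}

\section{Stretched exponential for Kullback--Leibler divergence}\label{sec:kl}

For $f(t)=t\log t$, we have $n\Delta_{\kl}=\sum_ij_iu_i$, which is exactly the exponent in \eqref{eq:cycle}. So nothing keeps the slopes of different faces close together. The deviation can be shared among about $\sqrt{dn\eps}$ faces, and the number of ways to share it produces the prefactor.

\begin{theorem}[Kullback--Leibler]\label{thm:kl}
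\leavevmode
\begin{enumerate}[\upshape (a)]
\item For all $n,d\ge1$, $\eps>0$, and $0<\delta\le1$,
\[
\Pi_{\kl}(n,d,\eps)\le\frac1{\sqrt\delta}\binom{n+d/\sqrt\delta-1}{n}\exp\Bigl(\frac d\delta-(1-\delta)n\eps\Bigr).
\]
\item For each $\eps>0$ there is $C_\eps$ such that, whenever $N\coloneqq n/d\ge C_\eps$,
\[
-5d\log N\le\log\Pi_{\kl}(n,d,\eps)+n\eps-2\sqrt{dn\eps}\le C_\eps\,dN^{1/4}\log N.
\]
In particular \eqref{eq:klintro} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
We bound a moment generating function, optimize the result, and then construct the matching event.

\textsc{Step (i):} Take $H=\exp((1-\delta)\sum_ij_iu_i)$ in \eqref{eq:cycle}, and enlarge $S_p$ to $\{\sum_ij_ie^{-u_i}\le n\}$. Lemma~\ref{lem:dir} with $q=\delta$ and $x=0$ gives
\begin{equation}\label{eq:mgf}
\E_pe^{(1-\delta)n\Delta_{\kl}}\le\frac{a(\delta n)}{a(n)}\,h_n(dw),\qquad w_j=\frac{a(j)}{\delta\,a(\delta j)},
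\end{equation}
with equality when $d=1$. By Lemma~\ref{lem:a}, $a(\delta n)/a(n)\le\delta^{-1/2}$ and
\[
w_j\le\frac{a(j)}{\delta}\bigl(1+\sqrt{2\pi\delta j}\bigr)\le\frac{a(j)}\delta+\frac1{\sqrt\delta}.
\]
Put $\kappa=d/\sqrt\delta$. As $\kappa\ge1$, the coefficients of $(1-z)^{-\kappa}$ are nondecreasing. Since $B(1)=1$, it follows that
\[
h_n(dw)\le[z^n](1-z)^{-\kappa}e^{dB(z)/\delta}\le\binom{n+\kappa-1}{n}e^{d/\delta}.
\]
Markov's inequality now bounds $P_p(\Delta_{\kl}\ge\eps)$ by the right side of (a). Proposition~\ref{prop:red} proves (a).

\textsc{Step (ii):} For $N\ge1/\eps$, choose $\delta=(N\eps)^{-1/2}$. Then $d/\delta+\delta n\eps=2\sqrt{dn\eps}$ and $\kappa=d(N\eps)^{1/4}$. Evaluating $z^{-n}(1-z)^{-\kappa}$ at $z=n/(n+\kappa)$ gives
\[
\log\binom{n+\kappa-1}{n}\le\kappa+\kappa\log(1+n/\kappa).
\]
Since $n/\kappa\le N$, the upper bound in (b) follows.

\textsc{Step (iii):} Write $n=n_1+\dots+n_d$ with each $n_k\in\{\lfloor N\rfloor,\lceil N\rceil\}$, and put
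\[
p_k=n_k/n,\qquad t=n\eps,\qquad \ell=\lfloor\sqrt{N\eps}\rfloor,\qquad m=d\ell.
\]
Throughout this step $N$ is large in terms of $\eps$ alone, so that in particular $1\le\ell\le n_k/2$. In \eqref{eq:cycle}, keep only the permutations in which color $k$ occupies $n_k$ points and has $\ell$ cycles, for every $k$. Keep only those $u$ with all $u_i\ge0$. They lie in $S_p$, because $\sum_{i:\,k_i=k}j_ie^{-u_i}\le n_k$.

In the variables $x_i=j_iu_i$, the integral over $\{\Delta_{\kl}>\eps\}$ is $\prod_ia(j_i)$ times
\[
\int_{\{x\ge0,\ \sum_ix_i>t\}}e^{-\sum_ix_i}\,\d x=e^{-t}\sum_{l=0}^{m-1}\frac{t^l}{l!}\ge e^{-t}\,\frac mt\,\frac{t^m}{m!}.
\]
Summing over the retained permutations by the refinement of \eqref{eq:exp},
\begin{equation}\label{eq:lower}
P_p(\Delta_{\kl}>\eps)\ge\frac{e^{-t}}{a(n)}\cdot\frac mt\cdot\frac{t^m}{m!\,(\ell!)^d}\cdot\prod_{k=1}^d[z^{n_k}]B(z)^\ell.
\end{equation}
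By \eqref{eq:tree}, each factor of the last product is at least $n_k^{-1}a(n_k)e^{-\ell^2/n_k}$. This is at least $N^{-2}$ for large $N$, because $\ell^2/n_k\le2\eps$. Also $m/t\ge1/N$ and $a(\ell)\ge1/N$ for large $N$. Since $t\ge d\ell^2$ and $m\le n$,
\[
\frac{t^m}{m!\,(\ell!)^d}=a(m)\,a(\ell)^d\Bigl(\frac{e^2t}{d\ell^2}\Bigr)^m\ge a(n)\,N^{-d}e^{2m}.
\]
So the right side of \eqref{eq:lower} is at least $N^{-4d}e^{-t+2m}$. Finally $m\ge\sqrt{dn\eps}-d$, and the lower bound in (b) follows once $N\ge e^2$.
\end{proof}

For $d=1$, \eqref{eq:mgf} is an exact formula for the moment generating function of the log-likelihood ratio statistic for uniformity against nonincreasing densities. We end with the consequence of Theorem~\ref{thm:kl} for general $f$.

\begin{corollary}[Vapnik--Chervonenkis inequality for $f$-divergence]
Let $f:[0,\infty)\to\mathbb{R}$ be continuous and convex with $f(1)=0$. Fix $\eps>0$ such that $0<I\coloneqq I_f(\eps)<\infty$. Then
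\[
\Pi_f(n,d,\eps)\le\exp\bigl(-nI+(2+o(1))\sqrt{dnI}\bigr)\quad\text{as }n/d\to\infty.
\]
The exponent $I$ cannot be increased for any such $f$, and the constant $2$ cannot be decreased for $f(t)=t\log t$.
\end{corollary}

\begin{proof}
The variables $\Delta_f$ and $\Delta_{\kl}$ are standard divergences of the same pair $(\hat\rho\lambda,\lambda)$, an observation also underlying \cite[Corollary~4.6]{WL}. So $\Delta_f>\eps$ implies $\Delta_{\kl}\ge I$, and Steps~(i) and (ii) above give the bound. The claim about the constant $2$ is Theorem~\ref{thm:kl}(b).

For the exponent, take $\mu\ll\nu$ with $\D_f(\mu\Vert\nu)>\eps$. Passing to a suitable finite partition keeps this inequality and does not increase $\D_{\kl}$. After merging and reordering cells, we may assume that $\nu$ has finitely many atoms and that $\d\mu/\d\nu$ is strictly decreasing on them. Let $\mu^{(n)}\to\mu$ be possible values of $\nu_n$. For large $n$ their densities are decreasing, so $\D_f^{\cR}(\mu^{(n)}\Vert\nu)=\D_f(\mu^{(n)}\Vert\nu)>\eps$. By Stirling's formula, $P(\nu_n=\mu^{(n)})=\exp(-n\D_{\kl}(\mu\Vert\nu)+o(n))$. Hence $\liminf_nn^{-1}\log\Pi_f(n,1,\eps)\ge-I$.
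\end{proof}

\section{Conclusion}

The Glivenko--Cantelli theorem for $f$-divergence has a finite-sample form whenever $I_f(\eps)>0$, but the constant prefactor of Theorem~\ref{thm:DKW} is lost in general. Already over rays, the prefactor is a power of $n$ for Hellinger and Jensen--Shannon, and a stretched exponential for Kullback--Leibler. When $f$ grows faster than $t\log t$, there is no distribution-free exponential bound at all. We have treated only the order of arguments $(\nu_n\Vert\nu)$, and our sharp prefactors require a concave profile, which the Le~Cam divergence does not have.

\begin{open}
Find the order of $e^{nI_f(\eps)}\Pi_f(n,d,\eps)$ for smooth $f$ with $f(t)=o(t\log t)$ whose profile is not concave.
\end{open}

\end{document}
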